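# The Batch Complexity of Locally Private Exploration in Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many batches of users are needed to explore a linear Markov Decision Process (MDP) of dimension $d$ and horizon $H$ under local differential privacy. Without privacy, about $H$ batches and polynomially many users suffice, and we show that the same is true under joint privacy. Under local privacy it is false. When $d$ is a large enough polynomial in $H$, every algorithm with $cH^{1+1/m}$ batches has linear regret over $d^{\Omega(m)}$ users. In particular, $O(H)$ batches require $d^{\Omega(\log H)}$ users. Conversely, for every $m$ we give a locally private algorithm with $O(mH^{1+1/m})$ batches whose regret is sublinear after $d^{O(m)}\mathrm{poly}(H)/\epsilon^2$ users. The two results determine the trade-off between batches and users up to the constant in the exponent of $d$.

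## 1 INTRODUCTION

Privacy-preserving reinforcement learning is studied under two main trust models. Under joint differential privacy (JDP), the server stores raw trajectories and protects what it publishes. Under local differential privacy (LDP), each user sends a single randomized message and the server never sees the trajectory.

Luyo, Garcelon, Lazaric and Pirotta (2021) made two observations about these models in linear MDPs. Under JDP, batching *helps*, because fewer updates require less noise. Under LDP, they met an obstacle (their Remark 5): least-squares value iteration re-evaluates old transitions whenever the value function changes, and a privatized message does not seem to allow this.

A server can avoid the obstacle by sending each new value function to new users, but it pays one batch every time. This suggests a question that connects the two observations:

> *How many batches does it cost to be unable to re-evaluate past trajectories?*

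Without privacy, $H$ exploration batches suffice (Huang et al., 2022; Qiao and Wang, 2023; Zhang et al., 2025). The non-private lower bounds carry over to LDP, but they are at most linear in $H$. A natural guess for LDP is about $2H$: one forward sweep to explore and one backward sweep to plan.

We show that no multiple of $H$ is enough. Each region that is discovered can force the server to plan again over earlier steps, and planning advances by only one step per batch. The server can skip part of this work by accepting a smaller probability of reaching the frontier, but with polynomially many users it can do so at only a constant number of time scales. The resulting batch complexity is of order $H^{1+1/m}$ for $d^{\Theta(m)}$ users. To our knowledge, this is the first superlinear lower bound on the number of batches for locally private exploration with unrestricted policies. Table 1 collects the results.

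| Result | Privacy | Batches | Users needed to learn |
|---|---|---|---|
| Zhang et al. (2025) | none | $H$, then commit | $\mathrm{poly}(d,H)$ |
| Luyo et al. (2021) | JDP | $O((K\epsilon)^{2/5})$ for $K$ users | $\mathrm{poly}(d,H)$ |
| Cor. 4 | JDP | $H+1$ | $\mathrm{poly}(d,H)$ |
| Thm. 1 | LDP | $O(H)$ | at least $d^{\Omega(\log H)}$ |
| Thm. 1 | LDP | $H^{1+1/m}/128$ | at least $d^{\Omega(m)}$ |
| Thm. 2 | LDP | $3mH\lceil H^{1/m}\rceil$ | at most $d^{O(m)}\mathrm{poly}(H)$ |

*Table 1: Batches and users in linear MDPs, for constant $\epsilon$. The lower bounds are displayed for $d\ge H^{26}$ and $H\ge 4^{m+1}$.*

## 2 PRELIMINARIES

We consider an MDP with state space $\mathcal S$, finite action set $\mathcal A$, horizon $H\ge2$, known rewards $r_h\in[0,1]$ and unknown transitions $p_h$. Initial states are drawn independently from a fixed distribution. We write $P_hf(s,a)=\int f(s')p_h(s'|s,a)\,ds'$.

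**Assumption (Linear MDP; Jin et al., 2020).** For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and all $s,a,s',h$,
$$r_h(s,a)=\phi(s,a)^\top\theta_h,\qquad p_h(s'|s,a)=\phi(s,a)^\top\mu_h(s').$$
Moreover $\|\phi(s,a)\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int\mu_h(s')f(s')\,ds'\|\le\sqrt d\,\|f\|_\infty$ for every bounded $f$.

Thus $P_hf=\phi^\top w$ for some $w$ with $\|w\|\le\sqrt d\,\|f\|_\infty$.

### 2.1 Batched Privacy-Preserving Exploration

User $k\in[K]$ runs a policy $\pi_k$, which may be randomized and history-dependent, and generates a trajectory $\tau_k=(s_{hk},a_{hk})_{h\in[H]}$. The regret is $R(K)=\sum_k\big(V_1^\star(s_{1k})-V_1^{\pi_k}(s_{1k})\big)$.

**Definition (Batches).** A $B$-batch algorithm divides the users into at most $B$ consecutive groups. Before each group, it uses its random seed and the data received so far to choose the size of the group and a policy for each member.

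**Definition (Local DP).** A randomizer $\mathcal M$ is $(\epsilon,\delta)$-LDP if $\mathbb P(\mathcal M(\tau)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(\tau')\in E)+\delta$ for all trajectories $\tau,\tau'$ and events $E$. An $(\epsilon,\delta)$-LDP algorithm gives user $k$ such a randomizer $\mathcal M_k$ together with $\pi_k$, and receives only $\mathcal M_k(\tau_k)$.

**Definition (Joint DP).** An algorithm that receives raw trajectories is $(\epsilon,\delta)$-JDP if, for every $k$, the actions and policies of the other users are $(\epsilon,\delta)$-DP with respect to replacing user $k$.

Throughout, $\epsilon\le1$.

## 3 A LOWER BOUND FOR LOCAL PRIVACY

**Theorem 1.** *Let $m,\beta\ge1$ be integers and $Z=(4\beta)^m$. Suppose that $4Z\le H\le d$ and $Z^{26}\le d$. There is a family of linear MDPs of dimension $d$ and horizon $H$, with common features and rewards, with the following property. If*
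$$B\le \frac{\beta H}{4},\qquad K\le \frac{d^{m/8}}{60},\qquad \delta\le\frac1{10K},$$
*then every $B$-batch $(\epsilon,\delta)$-LDP algorithm has $\mathbb E[R(K)]\ge KH/4$ on some member of the family.*

If $d\ge H^{26}$ and $H\ge4^{m+1}$, the choice $\beta=\lfloor (H/4)^{1/m}/4\rfloor\ge H^{1/m}/32$ covers every $B\le H^{1+1/m}/128$. The exponent $26$ is not optimized, and the separation already appears at $d=H$. In that case, constant $\beta$ and $m=\Theta(\log H)$ show that $O(H)$ batches need $H^{\Omega(\log H)}$ users. Constant $m$ shows that every fixed polynomial number of users needs $H^{1+\Omega(1)}$ batches.

**Remark 1 (Scope).** The theorem allows adaptive batch sizes, different policies and randomizers within a batch, messages of any length, and unlimited computation. The hard instances have very large finite state and action sets. The linear model permits this, and neither the non-private guarantees nor our upper bounds depend on these sizes.

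### 3.1 Proof Sketch of Theorem 1

The full proof is in App. B. The user collects reward while alive. Certain steps are *deadlines*, and to survive a deadline the user must play a secret key at every step of a window preceding it. After one mistake, the later keys for that deadline become unavailable. This is recorded in a single bit, hidden among many random bits at the position of the next key. A local randomizer cannot report that bit without knowing where it is. Keys are therefore learned backwards, one step per batch, starting only when the deadline has been reached.

There are $m$ scales of deadlines, and each window is $2\beta$ times as long as the spacing at its scale. If the frontier advances by one step every $\beta$ batches, then behind it there are always $m$ disjoint windows whose first key is still unknown. Low dimension forces a small probability $d^{-\Omega(1)}$ of crossing such a window by luck. Crossing all $m$ has probability $d^{-\Omega(m)}$, so the frontier cannot advance faster.

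## 4 LOCAL PRIVACY WITH FEW BATCHES

The algorithm builds a *cover* $\rho_t$ for each step $t$, which is a policy whose state distribution at step $t$ approximately dominates that of every other policy. It uses an accuracy $\eta$, the value $\zeta=\eta^3/(16d^4)$, and a batch size $n$, all set in App. C.1.

**Spanning actions.** For each state $s$, fix actions $a^1,\dots,a^d$ such that every $\phi(s,a)$ is a linear combination of the $\phi(s,a^i)$ with coefficients in $[-1,1]$. Such a barycentric spanner exists (Awerbuch and Kleinberg, 2008). The rule $\sigma$ plays a uniformly random $a^i$, and $\bar\phi(s)=\frac1d\sum_i\phi(s,a^i)$. Each cover $\rho_h$ plays $\sigma$ from step $h$ onwards. Let
$$\mathcal C=\{v\in\mathbb R^d:\ \phi(s,a)^\top v\ge0\text{ for all }s,a\}.$$

**Queries.** A query at step $h$ is a function $g$ from trajectories to the unit ball of $\mathbb R^D$, with $D\le d^3$. It takes one batch. Each of $n$ new users runs $\rho_h$ and sends $g(\tau)$ plus independent Laplace noise of scale $2\sqrt D/\epsilon$ in each coordinate. The server averages the messages. We use two kinds of query.

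- The *covariance query* is $g=\phi(s_h,a_h)\phi(s_h,a_h)^\top$. From the symmetrized answer $\widetilde\Sigma_h$, define
$$\widetilde\Lambda_h=\widetilde\Sigma_h+2\zeta I,\qquad G_h=\Big\{s:\ \max_a\|\phi(s,a)\|^2_{\widetilde\Lambda_h^{-1}}\le d^2/\eta\Big\}.$$
- The *backup* of at most $d^2$ functions $f_j:\mathcal S\to[-1,1]$ is $g=\frac1d\big(\phi(s_h,a_h)f_j(s_{h+1})\big)_j$. If $\widetilde u_j$ is $d$ times the $j$-th block of the answer, the backup returns $\widetilde w_j=\widetilde\Lambda_h^{-1}\widetilde u_j$.

**Planning.** Let $R_u,\dots,R_h$ be nonnegative rewards whose sum is at most $\bar R$ whenever $s_t\in G_t$ for all the steps counted. To plan on steps $u,\dots,h$, set $\widetilde Q_h=R_h$ and, going backwards,
$$\widetilde V_t(s)=\mathbb 1\{s\in G_t\}\,\Pi_{[0,\bar R]}\big[\max_a\widetilde Q_t(s,a)\big],\qquad \widetilde Q_{t-1}=R_{t-1}+\bar R\,\phi^\top\widetilde w .$$
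Here $\Pi$ denotes clipping and $\widetilde w$ is the backup of $\widetilde V_t/\bar R$ at step $t-1$. The output is the greedy policy. This takes $h-u$ batches, and $d^2$ planning problems can share them.

**Anchors.** Let $b=\lceil H^{1/m}\rceil$. Write $t\ge3$ as $t=t_0+2x$ with $t_0\in\{1,2\}$, and let $x'$ be $x$ with its lowest nonzero base-$b$ digit set to zero. The anchor of $t$ is $u(t)=t_0+2x'\le t-2$.

---

**Algorithm 1: Locally Private Exploration through Anchored Covers**

Let $\rho_1$ and $\rho_2$ play $\sigma$ at every step. For $t=1,\dots,H$, perform steps 1–4 if $t\ge3$, with $h=t-2$ and $u=u(t)$, and then perform step 5.

1. Back up the $d$ coordinates of $\bar\phi$ at step $h$. Let $\widetilde M_h$ have the results as rows.
2. Find $z_j\in\bar\phi(\mathcal S)$ and $v_j\in\mathcal C$, $j\in[d^2]$, such that $\|(\sum_jz_jv_j^\top-\widetilde M_h)\phi(s,a)\|\le2\sqrt d\,\eta$ for all $s\in G_h$ and all $a$.
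3. For every $j$, plan on steps $u,\dots,h$ with the single reward $R_h=\phi^\top v_j$ and $\bar R=2$.
4. Let $\pi^j$ follow $\rho_u$ before step $u$, the $j$-th greedy policy on steps $u,\dots,h$, and $\sigma$ afterwards. Let $\rho_t$ be the uniform mixture of the $\pi^j$.
5. Make the covariance query at step $t$.

Finally, plan on steps $1,\dots,H$ with the true rewards and $\bar R=H$, and give the greedy policy to all remaining users. If any step is infeasible, stop querying and play an arbitrary policy.

---

**Theorem 2.** *For every integer $m\ge1$, Algorithm 1 is $(\epsilon,0)$-LDP, uses at most $3mH\lceil H^{1/m}\rceil$ batches on a fixed schedule, and satisfies*
$$\mathbb E[R(K)]=\widetilde O\Big(d^4(3d^3)^mH^3K^{6/7}/\epsilon^{2/7}\Big),$$
*where $\widetilde O$ hides a factor $\log(dHK)$.*

Theorems 1 and 2 together give the trade-off. Let $K^\star(B)$ be the least $K$ for which some $B$-batch $(1,0)$-LDP algorithm has expected regret below $KH/4$ on every linear MDP of dimension $d$ and horizon $H$.

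**Corollary 3.** *For $H$ large enough, $d\ge H^{26}$, and every integer $\beta$ with $\log^2H\le\beta\le\sqrt H$,*
$$K^\star(\beta H)=d^{\,\Theta(\log H/\log\beta)}.$$

The extra batches disappear when stored trajectories can be evaluated later.

**Corollary 4.** *There is an $(\epsilon,0)$-JDP algorithm with $H+1$ batches and $\mathbb E[R(K)]=\widetilde O(d^7H^4K^{6/7}/\epsilon^{2/7})$.*

**Remark 2 (Source of the separation).** The algorithm of Corollary 4 reads each trajectory once and adds the same noise as Algorithm 1. Its only advantage is that it chooses the query after the trajectory has been collected. The separation is thus caused by the re-evaluation obstacle of Luyo et al., and not by the larger noise of the local model.

**Remark 3 (Computation and rate).** Step 2 needs no interaction, but we do not claim that it can be done in polynomial time. We also do not claim that the exponent $6/7$ is optimal.

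### 4.1 Proof Sketch of Theorem 2

The full proof is in App. C. Backups are uniformly accurate on $G_h$. Step 2 writes the two-step transition, with $\sigma$ played in the middle, as a mixture of $d^2$ unknown distributions with *known* weights $\phi^\top v_j$. This is a version of the emulators of Golowich, Moitra and Rohatgi (2024). A cover is obtained by maximizing all the weights in parallel, in one backward sweep.

Stopping the sweep at the anchor loses a factor $3d^3$ relative to the anchor's cover. Chains of anchors have length at most $m$, so the total loss is $d^{O(m)}$. The sweeps have total length $O(mH^{1+1/m})$.

## 5 CONCLUSIONS

In linear MDPs, joint privacy is compatible with $H+1$ batches and polynomially many users. Local privacy requires a superlinear number of batches, of order $H^{1+1/m}$ for $d^{\Theta(m)}$ users when $d$ is polynomially large in $H$. It remains open to find the constant in the exponent of $d$, and to determine the trade-off when $d$ is much smaller than $H$.

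## References

- B. Awerbuch, R. Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
- T.-H. H. Chan, E. Shi, D. Song (2011). Private and continual release of statistics. *ACM TISSEC*.
- Y. Dagan, V. Feldman (2020). Interaction is necessary for distributed learning with privacy or communication constraints. arXiv:1911.04014.
- A. Daniely, V. Feldman (2019). Locally private learning without interaction requires separation. arXiv:1809.09165.
- C. Dwork, A. Roth (2014). *The Algorithmic Foundations of Differential Privacy*.
- E. Garcelon, V. Perchet, C. Pike-Burke, M. Pirotta (2021). Local differential privacy for regret minimization in reinforcement learning. arXiv:2010.07778.
- N. Golowich, A. Moitra, D. Rohatgi (2024). Exploring and learning in sparse linear MDPs without computationally intractable oracles. arXiv:2309.09457.
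- Y. He, X. Zhou (2026). Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049.
- J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu (2016). Private matchings and allocations. *SIAM J. Comput.*
- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, T.-Y. Liu (2022). Towards deployment-efficient reinforcement learning: lower bound and optimality. arXiv:2202.06450.
- C. Jin, Z. Yang, Z. Wang, M. I. Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- M. Joseph, J. Mao, A. Roth (2020). Exponential separations in local differential privacy. arXiv:1907.00813.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith (2011). What can we learn privately? *SIAM J. Comput.*
- H. Lan, N. Yang, Y. Li, D. Yuan (2026). Effective participation under local privacy in federated offline reinforcement learning. arXiv:2612.08804.
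- C. Liao, J. He, Q. Gu (2021). Locally differentially private reinforcement learning for linear mixture Markov decision processes. arXiv:2110.10133.
- P. Luyo, E. Garcelon, A. Lazaric, M. Pirotta (2021). Differentially private exploration in reinforcement learning with linear representation. arXiv:2112.01585.
- D. Ngo, G. Vietri, Z. S. Wu (2022). Improved regret for differentially private exploration in linear MDP. arXiv:2202.01292.
- N. Nisan, A. Wigderson (1994). Hardness vs randomness. *JCSS*.
- D. Qiao, Y.-X. Wang (2023). Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. arXiv:2210.00701.
- H. Richard (2026). Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026.
- Z. Zhang, Y. Chen, J. Lee, S. Du, L. Yang, R. Wang (2025). Deployment efficient reward-free exploration with linear function approximation. *NeurIPS*.

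# Appendix

## A Related Work

**Private reinforcement learning.** LDP exploration has been studied in tabular MDPs (Garcelon et al., 2021; Richard, 2026) and in linear-mixture MDPs (Luyo et al., 2021; Liao et al., 2021). For JDP in linear MDPs, Ngo et al. (2022) proposed a data-dependent update schedule, and He and Zhou (2026) discuss gaps in its analysis. Lan et al. (2026) study offline linear MDPs with locally private clients who release statistics during a backward sweep. These works concern regret or statistical error.

**Few batches without privacy.** Huang et al. (2022) proved that $\widetilde\Omega(H)$ batches are needed with arbitrary policies, and $\Omega(dH)$ when each batch uses one deterministic policy. They and Qiao and Wang (2023) achieve $H$ batches under a reachability condition, which Zhang et al. (2025) removed.

**Interaction in the local model.** Lower bounds on interaction start with the masked parities of Kasiviswanathan et al. (2011). See also Daniely and Feldman (2019), Dagan and Feldman (2020), and the pointer-chasing separations of Joseph et al. (2020). We borrow from this line the idea of hiding information behind a secret index. One chain of pointers along an episode can force only about $H$ batches. The new part of our construction is to place many overlapping chains in one low-rank MDP, so that each starts only after exploration has reached its end.

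**Other borrowed tools.** The use of Bessel's inequality follows Blum et al. (1994), and the nearly orthogonal vectors are the designs of Nisan and Wigderson (1994). Covers built from a small nonnegative surrogate of the transitions, and analyzed in a truncated MDP, appear in Golowich et al. (2024). They construct the surrogate from sampled states. An LDP server has no such samples, so we obtain it from Carathéodory's theorem. The anchors are the prefix decomposition used in tree-based counters (Chan et al., 2011).

## B Analysis of the Lower Bound

### B.1 The hard instances

**Parameters.** In this appendix $b=4\beta$, so $Z=b^m$. Let $q$ be the power of two in $(d^{1/3}/2,\,d^{1/3}]$, and set
$$L=2\beta m,\qquad \ell=m+10,\qquad N=q^\ell,\qquad \gamma=L\ell/q.$$
The hypotheses give $2\le L\le Z/2$, $\ell\le3Z$, $q\ge\max\{Z^8,d^{1/4}\}$ and $H\le 8q^3$. Hence $\gamma LZ\le Z^4/q\le q^{-1/2}$ and $3HL^3\le q^5$. Therefore
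$$\Delta:=\frac{3HL^3}{\sqrt N}+(\gamma LZ)^m\le 2q^{-m/2}\le2d^{-m/8}.\tag{1}$$

**Deadlines and keys.** For each step $t$ and each $j=0,\dots,m-1$, list the $2\beta$ multiples of $b^j$ in $(t,\,t+2\beta b^j]$. Sort these $L$ numbers, with repetitions, as $D_t(1)\le\dots\le D_t(L)$, and put $D_t(L+1)=\infty$. We call $(t,i)$, $i\in[L]$, a *slot* with deadline $D_t(i)$. By construction:

> **(P)** A deadline of step $t-1$ that exceeds $t$ is also a deadline of step $t$.

The instances are indexed by keys $\kappa_{t,i}\in[N]$, one for each slot with $t\le H+1$. We draw the keys independently and uniformly.

**States, actions and rewards.** There is an absorbing dead state $\bot$ with reward $0$. The live states are the matrices $x\in\{0,1\}^{L\times N}$ and have reward $1$. The initial state is the all-ones matrix. The actions are the vectors $a\in[N]^L$, and $a_i$ is *available* in $x$ if $x_{i,a_i}=1$.

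**Features.** Identify $[N]$ with $\mathbb F_q^\ell$. A prefix $a_{1:i}$ then lists the coefficients of a polynomial over $\mathbb F_q$ of degree less than $i\ell$. Let $c(a_{1:i})\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of its graph. This is a unit vector. Distinct prefixes of equal length have inner product in $[0,\gamma]$, because their polynomials agree at fewer than $L\ell$ points.

Let $\psi_i(x,a)=c(a_{1:i})$ if $a_1,\dots,a_i$ are all available in $x$, and $\psi_i(x,a)=0$ otherwise. Set
$$\phi(x,a)=\frac{(0,1,\psi_1,\dots,\psi_L)}{\sqrt{L+1}},\qquad \phi(\bot,a)=(1,0,\dots,0).$$
These vectors have norm at most one and $Lq^2+2\le d$ coordinates, and we pad them with zeros. They do not depend on the keys.

**Transitions.** At step $t$, in a live state $x$ with action $a$, let $y_0=1$ and $y_i=\langle \psi_i(x,a),c(\kappa_{t,1:i})\rangle$. Draw $I_t\in[L+1]$ according to
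$$\mathbb P(I_t>i)=S_i:=\gamma(L-i)+\big(1-\gamma(L-i)\big)y_i,\qquad i=0,\dots,L,\tag{2}$$
and let $F_t=D_t(I_t)$. If $F_t=t+1$, the next state is $\bot$. Otherwise the next state $x'$ has independent uniform bits, except for one *planted* bit in each row:
$$x'_{i,\kappa_{t+1,i}}=\mathbb 1\{D_{t+1}(i)<F_t\}.\tag{3}$$

Let $i_t^\star$ be the first $i$ for which $a_i$ is unavailable or differs from $\kappa_{t,i}$, with $i_t^\star=L+1$ if there is none.

**Lemma 5.** *Every instance is a linear MDP with $V_1^\star=H$. Moreover, $I_t\ge i_t^\star$ always, and $\mathbb P(I_t>i_t^\star)\le\gamma L$ for every state, action and choice of keys.*

*Proof.* For $i<i_t^\star$ we have $y_i=1$, so $S_i=1$. For $i\ge i_t^\star$ we have $y_i\in[0,\gamma]$, so $0\le S_i\le\gamma(L-i+1)\le S_{i-1}$. Thus (2) defines a distribution with the stated properties. The policy that always plays the keys has $F_t=\infty$ at every step, so its keys stay available and it earns $H$.

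The reward is linear with $\|\theta_h\|=\sqrt{L+1}$. For a function $f$, let $\bar f_i$ be the mean of $f$ at the next state given $I_t=i$, which does not depend on $(x,a)$. Then
$$P_tf(x,a)=\bar f_1+\sum_{i=1}^LS_i(\bar f_{i+1}-\bar f_i).$$
This is affine in $\psi_1,\dots,\psi_L$. Its constant term is an average of the $\bar f_i$, and the coefficient of each $\psi_i$ has norm at most $2\|f\|_\infty$. Also $P_tf(\bot,a)=f(\bot)$. Hence $P_tf=\phi^\top w$, where $w$ is linear in $f$ and
$$\|w\|^2\le\big(1+(L+1)(1+4L)\big)\|f\|_\infty^2\le d\,\|f\|_\infty^2 .$$
Taking $f=\mathbb 1_{\{s'\}}$ defines $\mu_t(s')$. ∎

### B.2 What one batch can reveal

Define
$$T(t,h)=\beta(h-Z)+(h-t),\qquad \mathcal K_r=\{(t,i):T(t,D_t(i))\le r\},\qquad f_r=Z+\Big\lfloor\frac{r-1}\beta\Big\rfloor .$$
Informally, $\mathcal K_r$ contains the slots whose keys may be known after batch $r$, and $f_r$ is the frontier during that batch. For $1\le r\le B$ we have $Z\le f_r\le H/2$.

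Fix such an $r$, and call a slot *released* if it belongs to $\mathcal K_{r-1}$. For a policy $\pi$, we compare three laws of the trajectory.

- $\mathbb P^\pi$ is the true law.
- $\mathbb U_r^\pi$ applies (3) only to released slots. All other rows are uniform.
- $\mathbb Q_r^\pi$ is $\mathbb U_r^\pi$, except that the transition from step $f_r$ always leads to $\bot$.

**Lemma 6.** *The law $\mathbb Q_r^\pi$ depends only on $\pi$ and the keys in $\mathcal K_r$.*

*Proof.* Consider the transition from a step $t<f_r$. The planted positions are keys in $\mathcal K_{r-1}\subseteq\mathcal K_r$. The next state depends on $F_t$ only through events $\{F_t>h\}$ of two types.

- If $h=t+1$, then $T(t,h)\le\beta(f_r-Z)+1\le r$.
- If $h$ is the deadline of a released slot of step $t+1$, then $T(t,h)=T(t+1,h)+1\le r$.

These events are nested, so their probabilities determine their joint law. We have $\mathbb P(F_t>h)=S_i$, where $i$ is the number of slots of step $t$ with deadline at most $h$. The value $S_i$ involves only $\kappa_{t,1:i}$. These slots lie in $\mathcal K_r$, because $T(t,\cdot)$ is increasing. ∎

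**Lemma 7.** *Fix the released keys, a policy $\pi$, and a function $g$ from trajectories to $[0,1]$. Averaging over the remaining keys,*
$$\mathbb E_\kappa\big|\mathbb P^\pi[g]-\mathbb Q_r^\pi[g]\big|\le\Delta .$$

*Proof.* **From $\mathbb P^\pi$ to $\mathbb U_r^\pi$.** Remove the planted bits of the unreleased slots one at a time. There are at most $HL$ removals, and it suffices to show that each changes the mean of $g$ by at most $3L^2/\sqrt N$ on average.

Consider the removal for slot $(t,i)$, and fix all keys except $\xi=\kappa_{t,i}$. Condition on the trajectory before step $t$, on $I_{t-1}$, and on the rows of $s_t$ other than row $i$. These variables have the same law before and after the removal, and that law does not involve $\xi$. If $s_t=\bot$, there is nothing to compare.

Otherwise, let $z\in\{0,1\}^N$ be row $i$. Let $\bar g(z,a,j)\in[0,1]$ be the conditional mean of $g$ given also $z$, $a_t=a$ and $I_t=j$. It does not depend on $\xi$, because the remaining randomness involves only keys of later steps.

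By (2), $\mathbb P(I_t=j\mid s_t,a)=\phi(s_t,a)^\top\omega_{\xi,j}$ with $\|\omega_{\xi,j}\|\le\sqrt{3(L+1)}$. So the conditional mean of $g$ given $z$ is
$$\sum_{j=1}^{L+1}\omega_{\xi,j}^\top U_j(z),\qquad U_j(z)=\sum_a\pi(a\mid\text{history},s_t)\,\phi(s_t,a)\,\bar g(z,a,j).$$
The functions $U_j$ do not depend on $\xi$, and $\|U_j\|\le1$.

For uniform $z$, fixing the bit $z_\xi$ shifts the mean of $U_j$ by $\pm\widehat U_j(\xi)$, where $\widehat U_j(\xi)=\mathbb E[(-1)^{z_\xi}U_j(z)]$. Bessel's inequality gives $\sum_\xi\|\widehat U_j(\xi)\|^2\le1$, so $\mathbb E_\xi\|\widehat U_j(\xi)\|\le N^{-1/2}$. The average change is at most $(L+1)\sqrt{3(L+1)/N}\le3L^2/\sqrt N$.

**From $\mathbb U_r^\pi$ to $\mathbb Q_r^\pi$.** Write $f=f_r$. The two processes coincide unless $s_f$ is live. We show that this event has probability at most $(\gamma LZ)^m$ under $\mathbb U_r^\pi$, with the unreleased keys random.

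Call a step $t$ with a live state *lucky* if $I_t>i_t^\star$, or if the action matches the key in some unreleased slot of that step. Under $\mathbb U_r^\pi$, the unreleased keys of step $t$ are independent of the earlier keys and of everything generated up to $a_t$. Given the past, step $t$ is therefore lucky with probability at most $\gamma L+L/N\le2\gamma L$.

For $j=0,\dots,m-1$, let $h_j$ be the multiple of $b^j$ in $(f-2b^j,\,f-b^j]$, and put
$$t_j=h_j-2\beta b^j,\qquad W_j=\{t_j,\dots,h_j-1\}.$$
Since $2\beta+2\le b$, we have $t_j>f-b^{j+1}\ge0$. So the windows $W_j$ are disjoint subsets of $[f]$, each of length at most $Z/2$. Also, $h_j$ is a deadline of step $t_j$, and its slots at that step are unreleased because
$$T(t_j,h_j)=\beta(h_j+2b^j-Z)\ge\beta(f+1-Z)\ge r .$$

Suppose that $s_f$ is live and that some $W_j$ has no lucky step. Then $I_t=i_t^\star$ throughout $W_j$. At step $t_j$ the key for deadline $h_j$ is not played, so $F_{t_j}\le h_j$.

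Now let $t\in W_j$ with $t>t_j$ and $F_{t-1}\le h_j$. Since $s_t$ is live, $F_{t-1}>t$, and (P) gives a slot $i$ with $D_t(i)=F_{t-1}$. If this slot is released, its key is unavailable by (3). If it is unreleased, its key is not played. In both cases $i_t^\star\le i$, so $F_t\le h_j$.

By induction $F_{h_j-1}\le h_j$. Hence $s_{h_j}=\bot$, which is a contradiction.

A live $s_f$ thus requires a lucky step in each of $m$ disjoint windows. Given the past, each window contains one with probability at most $(Z/2)\cdot2\gamma L$. The product is $(\gamma LZ)^m$. ∎

### B.3 Proof of Theorem 1

Define an *ideal* execution of the algorithm, in which a user of batch $r$ with policy $\pi$ draws the trajectory from $\mathbb Q_r^\pi$.

By Lemma 6, the ideal messages before batch $r$ depend only on the keys in $\mathcal K_{r-1}$. Condition on those keys, those messages and the random seed. The size, policies and randomizers of batch $r$ are then fixed, and the remaining keys are still independent and uniform.

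Fix a user of batch $r$. By Lemma 7, applied to the functions $g_z$ of Lemma 12 (App. D), the laws of this user's message under $\mathbb P^\pi$ and $\mathbb Q_r^\pi$ have total variation distance at most $\delta+e^\epsilon\Delta$, on average over the remaining keys.

Couple the true and ideal executions with the same keys and seed, message by message, until they first disagree. Summing over the $K$ users and using (1), they disagree with probability at most
$$K(\delta+e\Delta)\le\frac1{10}+\frac{2e}{60}<\frac15 .$$

Next apply Lemma 7 to $g=\mathbb 1\{s_{f_r+1}\ne\bot\}$, for which $\mathbb Q_r^\pi[g]=0$. It shows that every policy selected in the ideal execution has expected value at most $f_r+H\Delta\le H/2+H\Delta$ in the true MDP.

The regret lies in $[0,KH]$ and is determined by the keys and the selected policies. Since $\Delta\le1/30$, the true execution has
$$\mathbb E[R(K)]\ge KH\Big(\frac12-\frac1{30}-\frac15\Big)\ge\frac{KH}4 .$$
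This holds on average over the keys, and hence for some instance. ∎

## C Analysis of Algorithm 1

### C.1 Parameters, privacy and number of batches

In this appendix $b=\lceil H^{1/m}\rceil$. For a large absolute constant $c_0$, set
$$B=3mbH,\qquad\eta=d^2(\epsilon^2K)^{-1/7},\qquad n=\Big\lceil \frac{c_0\,d^6\log(dBK)}{\epsilon^2\zeta^2}\Big\rceil .$$
If $\eta>1/(3d)$, the claimed regret bound exceeds $KH$. We therefore assume $3d\eta\le1$. If the users run out, the algorithm stops.

**Privacy.** Each user answers at most one query, and any two values of a query are at $\ell_1$ distance at most $2\sqrt D$. The Laplace mechanism (App. D) gives $(\epsilon,0)$-LDP.

**Batches.** Iteration $t\ge3$ takes $1+(t-2-u(t))+1=t-u(t)$ batches. Among the integers $1\le x<H/2$, at most $H/(2b^i)$ have their lowest nonzero digit in position $i$, and each of these has $x-x'<b^{i+1}$. Summing over the $m$ positions and the two values of $t_0$ gives $\sum_t(t-u(t))\le2mbH$.

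The first two iterations, the final planning and the last batch add $H+2\le mbH$. The total is at most $B$.

**The good event.** Each coordinate of a message is a bounded variable plus Laplace noise of scale $2\sqrt D/\epsilon$. Apply Bernstein's inequality for sub-exponential variables to each coordinate, with accuracy $\zeta/\sqrt D$, conditionally on the previous batches. With probability at least $1-1/K$, every answer is within Euclidean distance $\zeta$ of its mean. Lemmas 8–11 are stated on this event.

### C.2 Backups, planning and factorization

**Lemma 8.** *We have $\mathbb P_{\rho_h}(s_h\notin G_h)\le d\eta$. Every backup $\widetilde w$ of a function $f$ at step $h$ satisfies $|\phi(s,a)^\top\widetilde w-P_hf(s,a)|\le\eta$ for all $s\in G_h$ and all $a$.*

*Proof.* Let $\Sigma=\mathbb E_{\rho_h}[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$ and $\Lambda=\widetilde\Lambda_h$. Then $\Lambda\succeq\Sigma+\zeta I$ and $\|\Lambda-\Sigma\|\le3\zeta$.

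The spanner property and Cauchy–Schwarz give
$$\max_a\|\phi(s,a)\|^2_{\Lambda^{-1}}\le d\sum_i\|\phi(s,a^i)\|^2_{\Lambda^{-1}}.$$
Since $\rho_h$ plays $\sigma$ at step $h$, the right side has mean $d^2\operatorname{Tr}(\Lambda^{-1}\Sigma)\le d^3$. Markov's inequality proves the first claim.

Write $P_hf=\phi^\top w$ with $\|w\|\le\sqrt d$. The vector $\widetilde u$ is within $d\zeta$ of $\Sigma w$, so
$$\|\Lambda(\widetilde w-w)\|\le d\zeta+3\zeta\sqrt d\le4d\zeta .$$
For $s\in G_h$, it follows that $|\phi(s,a)^\top(\widetilde w-w)|\le(d/\sqrt\eta)\cdot4d\zeta/\sqrt\zeta=\eta$. ∎

The *truncated return* of a planning problem is the sum of the rewards collected from step $u$ until, and excluding, the first step $t$ with $s_t\notin G_t$.

**Lemma 9.** *From every state at step $u$, the expected truncated return of the greedy policy is within $2H\bar R\eta$ of the optimum.*

*Proof.* Let $V_t$ be either the optimal truncated value or the truncated value of the greedy policy. In both cases $V_t\in[0,\bar R]$, $V_t$ vanishes outside $G_t$, and $V_h=\widetilde V_h$. Clipping is $1$-Lipschitz, so Lemma 8 gives
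$$\|\widetilde V_t-V_t\|_\infty\le\bar R\eta+\|\widetilde V_{t+1}-V_{t+1}\|_\infty .$$
Both values at step $u$ are therefore within $H\bar R\eta$ of $\widetilde V_u$. ∎

For $f:\mathcal S\to[0,1]$, define the two-step backup
$$\mathcal T_hf(s,a)=\mathbb E[f(s_{h+2})\mid s_h=s,\ a_h=a,\ a_{h+1}\sim\sigma].$$

**Lemma 10.** *Step 2 is feasible. For every $f:\mathcal S\to[0,1]$ there are $c_j\in[0,1]$ such that*
$$\Big|\mathcal T_hf(s,a)-\sum_jc_j\,\phi(s,a)^\top v_j\Big|\le3d\eta\qquad\text{for all }s\in G_h,\ a\in\mathcal A.\tag{4}$$
*Moreover, the rewards $\phi^\top v_j$ lie in $[0,2]$ on $G_h$.*

*Proof.* Let $M_h=\int\bar\phi(s')\mu_h(s')^\top ds'$. By Lemma 8, $\|(\widetilde M_h-M_h)\phi\|\le\sqrt d\,\eta$ on $G_h$.

Transition densities are nonnegative, so $\mu_h(s')\in\mathcal C$. Hence $M_h$ lies in the closure of the convex cone generated by $\{zv^\top:z\in\bar\phi(\mathcal S),\,v\in\mathcal C\}$. By Carathéodory's theorem in $\mathbb R^{d\times d}$, every element of this cone is a sum of $d^2$ generators, some of which may be zero. An element within $\sqrt d\,\eta$ of $M_h$ in operator norm is feasible for step 2.

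Any feasible solution satisfies $\|(\sum_jz_jv_j^\top-M_h)\phi\|\le3\sqrt d\,\eta$ on $G_h$. Write $P_{h+1}f=\phi^\top w$ with $\|w\|\le\sqrt d$. Then $\mathcal T_hf=w^\top M_h\phi$, so (4) holds with $c_j=z_j^\top w$. Each $c_j$ is an average of values of $P_{h+1}f$, and so lies in $[0,1]$.

For $f\equiv1$, all the $c_j$ equal $1$. Thus $\sum_j\phi^\top v_j\le1+3d\eta\le2$ on $G_h$, and each term is nonnegative. ∎

### C.3 Quality of the covers

Let $\mathcal E_t$ be the event that $s_{t'}\in G_{t'}$ for all $t'<t$. Put $\lambda=10dH\eta$, $C_1=C_2=d$ and $C_t=3d^3C_{u(t)}$. Passing to the anchor removes one nonzero digit, so
$$C_t\le C:=d(3d^3)^m .$$

**Lemma 11.** *For every step $t$, policy $\pi$ and function $f:\mathcal S\to[0,1]$,*
$$\mathbb E_\pi[f(s_t)\mathbb 1_{\mathcal E_t}]\le C_t\big(\mathbb E_{\rho_t}[f(s_t)]+\lambda\big).$$

*Proof.* For $t\ge2$, the function $P_{t-1}f$ is nonnegative and linear in $\phi$. The spanner property therefore gives
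$$P_{t-1}f(s,a)\le\sum_iP_{t-1}f(s,a^i)=d\,\mathbb E_{a'\sim\sigma}P_{t-1}f(s,a').\tag{5}$$
The case $t=1$ is trivial, and (5) proves the case $t=2$.

Let $t\ge3$, $h=t-2$ and $u=u(t)$. The truncated return of the $j$-th planning problem is
$$X_j=\phi(s_h,a_h)^\top v_j\ \mathbb 1\{s_u\in G_u,\dots,s_h\in G_h\}.$$
Let $V^j\in[0,2]$ be its optimal value at step $u$. We combine three bounds.

First, (5) and (4) give
$$\mathbb E_\pi[f(s_t)\mathbb 1_{\mathcal E_t}]\le d\,\mathbb E_\pi[\mathcal T_hf(s_h,a_h)\mathbb 1_{\mathcal E_{h+1}}]\le d\sum_jc_j\,\mathbb E_\pi[X_j\mathbb 1_{\mathcal E_u}]+3d^2\eta .$$

Second, the induction hypothesis for $V^j/2$, followed by Lemma 9, gives
$$\mathbb E_\pi[X_j\mathbb 1_{\mathcal E_u}]\le\mathbb E_\pi[V^j(s_u)\mathbb 1_{\mathcal E_u}]\le C_u\big(\mathbb E_{\rho_u}[V^j(s_u)]+2\lambda\big)\le C_u\big(\mathbb E_{\pi^j}[X_j]+4H\eta+2\lambda\big).$$

Third, $\pi^j$ plays $\sigma$ at step $h+1$, and every term of the sum in (4) is nonnegative. Hence
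$$c_j\,\mathbb E_{\pi^j}[X_j]\le\mathbb E_{\pi^j}[f(s_t)]+3d\eta .$$

Since $\sum_j\mathbb E_{\pi^j}[f(s_t)]=d^2\,\mathbb E_{\rho_t}[f(s_t)]$, the three bounds yield
$$\mathbb E_\pi[f(s_t)\mathbb 1_{\mathcal E_t}]\le d^3C_u\Big(\mathbb E_{\rho_t}[f(s_t)]+(3d+4H+3)\eta+2\lambda\Big).$$
Finally $(3d+4H+3)\eta\le\lambda$, so the right side is at most $3d^3C_u(\mathbb E_{\rho_t}[f(s_t)]+\lambda)$. ∎

### C.4 Proof of Theorem 2

Apply Lemma 11 to $f=\mathbb 1\{\cdot\notin G_t\}$, use Lemma 8, and sum over $t$. An optimal policy leaves the sets $G_t$ with probability at most $HC(d\eta+\lambda)\le11dH^2C\eta$.

The true return is at least the truncated return. By Lemma 9, the final policy therefore has expected suboptimality at most
$$2H^2\eta+11dH^3C\eta\le13dH^3C\eta .$$
At most $Bn$ users answer queries, and the good event fails with probability at most $1/K$. Hence
$$\mathbb E[R(K)]\le HBn+13dH^3C\eta K+H.$$
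We have $n=\widetilde O(d^2K^{6/7}\epsilon^{-2/7})$, $HB\le3mH^3$ and $\eta K=d^2K^{6/7}\epsilon^{-2/7}$. Substituting these gives the theorem. ∎

### C.5 Proof of Corollary 3

For the lower bound, apply Theorem 1 with $4\beta$ in place of $\beta$ and
$$m=\lfloor\log(H/4)/\log(16\beta)\rfloor\ge1 .$$
This gives $K^\star(\beta H)>d^{m/8}/60$.

For the upper bound, apply Theorem 2 with $m=\lceil3\log H/\log\beta\rceil$. For large $H$ we have $m\le\sqrt\beta$ and $H^{1/m}\le\beta^{1/3}$, so $3m\lceil H^{1/m}\rceil\le6\beta^{5/6}\le\beta$. Since $H\le d$, the regret is below $KH/4$ for some $K=d^{O(m)}$.

In both cases $m=\Theta(\log H/\log\beta)$. ∎

### C.6 Proof of Corollary 4

Run Algorithm 1 with $m=1$, with the following change. In batch $t\le H$, the server runs $\rho_t$ on $Bn$ users and stores their trajectories. It answers each query at step $t$ from $n$ stored trajectories that have not been used before, adding the Laplace noise itself. This is possible because $\rho_t$ depends only on queries at earlier steps. Batch $H+1$ plays the final policy.

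The answers have the same law as in Algorithm 1. So the bound in App. C.4 holds with $H^2Bn$ in place of $HBn$, which gives the stated regret.

Given the random seed and the preceding noisy values, each noisy value depends on one user only, and each user contributes at most one. The sequence of all noisy values is therefore $(\epsilon,0)$-DP. All policies are functions of this sequence and the seed, so the billboard lemma gives $(\epsilon,0)$-JDP. ∎

## D Differential Privacy Tools

**Laplace mechanism (Dwork and Roth, 2014).** Suppose $\|g(\tau)-g(\tau')\|_1\le\Delta_1$ for all $\tau,\tau'$. Then adding independent Laplace noise of scale $\Delta_1/\epsilon$ to each coordinate of $g(\tau)$ is $(\epsilon,0)$-LDP.

**Billboard lemma (Hsu et al., 2016).** If each user's output is a function of that user's own data and of one $(\epsilon,\delta)$-DP signal, then the outputs are $(\epsilon,\delta)$-JDP.

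The last lemma is a form of the standard reduction from local randomizers to statistical queries (Kasiviswanathan et al., 2011).

**Lemma 12.** *Let $\mathcal M$ be an $(\epsilon,\delta)$-LDP randomizer on a finite set of trajectories. There are a probability measure $\nu$ and $[0,1]$-valued functions $g_z$, depending only on $\mathcal M$, such that for all trajectory laws $\mathbb P$ and $\mathbb Q$,*
$$\mathrm{TV}\big(\mathcal M(\mathbb P),\mathcal M(\mathbb Q)\big)\le\delta+e^\epsilon\int\big|\mathbb P[g_z]-\mathbb Q[g_z]\big|\,\nu(dz).$$

*Proof.* Let $\nu_\tau$ be the law of $\mathcal M(\tau)$, and let $\nu=\nu_{\tau_0}$ for a fixed $\tau_0$. Let $e^\epsilon g_z(\tau)$ be the density of the measure $\min\{\nu_\tau,e^\epsilon\nu\}$ with respect to $\nu$. By the LDP property, this measure has mass at least $1-\delta$. So for every event $E$,
$$e^\epsilon\int_Eg_z(\tau)\,\nu(dz)\le\nu_\tau(E)\le e^\epsilon\int_Eg_z(\tau)\,\nu(dz)+\delta .$$
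Average the upper bound under $\mathbb P$ and the lower bound under $\mathbb Q$, and subtract. ∎
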